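# Pass-Efficient Facility Location in the Memory of the Smallest Good Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider metric facility location on $n$ points, with arbitrary facility costs and distances in $[1,\Delta]$. Fix $\beta>1$, and let $\kappa$ be the least number of facilities in a $\beta$-approximate solution. We ask how much memory beyond $\kappa$ a streaming algorithm needs, instance by instance, when it is not told $\kappa$.

For $p\ge4$ and $q=\lfloor p/2\rfloor$, we give a randomized $p$ pass algorithm that finds a constant factor approximation with at most $\kappa$ facilities, using $\tilde O\big(\kappa\,\Delta^{1/\binom q2}\big)$ words and a distance oracle. The exponent is optimal whenever $\Delta\le n^{(q-1)/4}$, among algorithms that succeed with probability $1-1/n$ and hold their answer in memory.

Thus for $\Delta=n^{\Theta(1)}$ the exponent falls with the *square* of the number of passes, and $\Theta(\sqrt{\log n/\log\log n})$ passes are necessary and sufficient for memory $\tilde O(\kappa)$. Deterministic algorithms need $\Omega(\log n/\log\log n)$ passes.

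## 1 Introduction

An instance of facility location is an $n$ point metric space $(X,d)$ with a cost $f(x)\ge0$ at each point. A solution is a nonempty set $F\subseteq X$. Its cost is $f(F)+\mathrm{service}(X,F)$, where $f(F)=\sum_{x\in F}f(x)$ and $\mathrm{service}(X,F)=\sum_{x\in X}d(x,F)$. We write OPT for the least cost.

Chang [7] showed that a streaming algorithm with few passes needs nearly linear memory on some instances. He therefore let the memory depend on the instance. His algorithm makes $3(\ell-1)$ passes, has ratio $O(\ell)$, and uses memory $\tilde O(k^*n^{2/\ell})$, where $k^*$ is the size of its own output. He asked whether this bound can be lowered, and whether $k^*$ can be replaced by the size of an optimum solution.

Both parameters can be far larger than a good answer needs to be. If all distances are $1$ and all costs are $0.99$, the optimum opens every point, yet a single facility is within two percent of it. We use instead

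$$\kappa_\beta=\min\{|F| : \mathrm{cost}(F)\le\beta\,\mathrm{OPT}\}.$$

Any $\beta$-approximation algorithm that holds its answer in memory must hold at least $\kappa_\beta$ points. Our question is how closely the memory can follow $\kappa_\beta$ with a given number of passes.

**The model.** Points arrive with their costs, in an arbitrary order that is the same in every pass. Distances between distinct points lie in $[1,\Delta]$. The algorithm knows $n,\Delta,\beta$, and must have its answer in memory when it stops. Upper bounds count words. A word holds a point or a number, and the distance between two stored points can be evaluated. Lower bounds count bits, on instances whose distances can be computed from $O(\log n)$ bit descriptions of the points. The notation $\tilde O$ hides powers of $\log(n\Delta)$.

An algorithm has ratio $\alpha$ and *overhead* $\lambda\ge1$ if on every instance, with probability at least $1-1/n$, it returns an $\alpha$-approximate solution and never uses more than $\lambda\kappa_\beta$ memory.

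### 1.1 Our Results and Techniques

Fix $\beta>1$ and a sufficiently large constant ratio. For $p\ge4$ passes, $q=\lfloor p/2\rfloor$ and $\Delta\le n^{(q-1)/4}$, we show that the least possible overhead is $\Delta^{1/\binom q2}$, up to logarithmic factors:

| Passes | 4, 5 | 6, 7 | 8, 9 | 10, 11 |
|---|---|---|---|---|
| Overhead | $\Delta$ | $\Delta^{1/3}$ | $\Delta^{1/6}$ | $\Delta^{1/10}$ |

The difficulty is that one remote and expensive point can raise OPT so much that $\kappa_\beta$ collapses. Before an algorithm may use more memory, it must establish that $\kappa_\beta$ is large. This requires an upper bound on OPT, which itself takes memory to verify.

Our algorithm works in rounds of two passes. A round with memory $s$ either finds a good solution or earns the right to use memory $\lambda s$ in the next round. It also estimates OPT, with an additive error of about $1/s$ times the cost of clustering with $s$ centers. If the next round fails too, that clustering cost must have fallen by a factor of $s$. Successive failures therefore divide it by $\lambda,\lambda^2,\lambda^3,\ldots$. It can fall by only about $\Delta$ in total, which gives the exponent.

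The lower bound nests lopsided disjointness instances of geometrically increasing size. Each takes two passes to verify, and the memory needed for the next is unavailable until the verification is complete.

#### 1.1.1 Summary of Results

1. In Section 2 we give, for every $\beta\ge1$, a $2q$ pass algorithm with ratio $O(\beta)$ and overhead $\tilde O\big(\beta\min\{\Delta^{1/\binom q2},n^{1/q}\}\big)$.
2. In Section 3 we make it open at most $\kappa_\beta$ facilities.
3. In Section 4 we prove, for fixed $\beta>1$, any fixed ratio and $q\ge2$, that $2q+1$ passes require overhead $\Omega\big(q^{-6}\min\{\Delta^{1/\binom q2},n^{1/(2q)}\}\big)$. Three passes require overhead $\Omega(\sqrt n)$ once $\Delta$ exceeds a constant.
4. In Section 4.2 we prove, again for fixed $\beta>1$ and fixed ratio, that deterministic $p$ pass algorithms require overhead $\Omega(n^{1/(p+1)}/p^2)$, already for some $\Delta=(p+1)^{O(p)}$.

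The pass bounds in the abstract follow by substituting $\Delta=n^{\Theta(1)}$.

### 1.2 Related Work

The closest work is [7]. If $\beta=O(\ell)$ is the ratio of that algorithm, then $\kappa_\beta\le k^*$. With no more passes and a ratio of the same order, our memory bound is therefore never worse, up to logarithmic factors in $n\Delta$. For polynomial $\Delta$ it replaces $n^{2/\ell}$ by $n^{O(1/\ell^2)}$. The lower bound in [7] concerns worst case memory and does not address overhead.

When the number of centers is given, Charikar *et al* [8] approximate $k$-median in one pass and $\tilde O(k)$ memory, building on Meyerson's online algorithm [14]. Fotakis [12] gave a one pass constant factor algorithm for facility location that remembers only its currently open facilities. In his setting only the demands are streamed, and the memory is not bounded in terms of $\kappa_\beta$.

Czumaj *et al* [9] estimate the optimum for uniform costs in dynamic Euclidean streams. They sample points according to their radii in one pass and evaluate the sample in a second. Our subroutines follow this plan. In place of geometric hashing we judge a point by the points that follow it, an idea familiar from frequency moments [1] and distinct elements [6].

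Unknown parameters have been studied for other streaming problems. Farach-Colton *et al* [11] compute a convex hull of unknown size $h$ in $O(1/\delta)$ passes and $\tilde O(hn^\delta)$ memory. Etgar *et al* [10] count triangles in random order streams without a prior estimate. There, as here, an unsuccessful round justifies a larger budget.

### 1.3 Review of the Mettu–Plaxton radii

We use a variant of the radii of Mettu and Plaxton [13]. Their sum was related to the optimum in [3], and our form for nonuniform costs is close to the cost shares of [15]. We prove the facts we need.

Call the numbers in $[0,1]\cup\{2,4,8,\ldots\}$ *allowed*, and let $B(x,t)$ be the closed ball. For a cost function $g$ with optimum $\mathrm{OPT}_g$, let $r_g(x)$ be the least allowed $t$ such that

$$\min_{y\in B(x,t)}g(y)\le t\,|B(x,t)|.$$

Put $R_g=\sum_x r_g(x)$.

The procedure **Greedy**$(S)$ scans a nonempty set $S\subseteq X$ by nondecreasing radius. It accepts $s$ if $d(s,s')>2r_g(s)+2r_g(s')$ for every previously accepted $s'$. For each accepted $s$ it opens the cheapest point of $B(s,2r_g(s))$.

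**Lemma 1**

(a) *$r_g(x)\le2r_g(y)+2d(x,y)$ for all $x,y$.*

(b) *The output $F$ of* **Greedy**$(S)$ *satisfies $g(F)\le\mathrm{OPT}_g$, and $d(s,F)\le6r_g(s)$ for all $s\in S$.*

(c) *$\mathrm{OPT}_g/8\le R_g\le4\,\mathrm{OPT}_g$.*

PROOF: Write $r=r_g$. For (a), every $t\ge r(y)+d(x,y)$ satisfies the defining inequality at $x$, and rounding up to an allowed number loses at most a factor of 2.

For (b), each $s\in S$ is within $4r(s)$ of an accepted point of no larger radius, so $d(s,F)\le6r(s)$. The balls $B(s,2r(s))$ of accepted points are disjoint. If such a ball contains a facility of a fixed optimum solution, we charge our facility to it. Otherwise the points of $B(s,r(s))$ pay at least $r(s)|B(s,r(s))|$ for service in that solution, and this covers our facility.

For the upper bound in (c), take an optimum cluster $C$ with center $o$ and total cost $a|C|$. Then $a|C|\ge g(o)+a|C\setminus B(o,a)|$, so $g(o)\le a|B(o,a)|$. As in (a), $r(x)\le2a+2d(x,o)$. Summing over all points gives $R_g\le4\,\mathrm{OPT}_g$.

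For the lower bound, run **Greedy**$(X)$ and let $s$ be accepted. Suppose $y\in B(s,r(s))$ had $r(y)<r(s)/2$. Some $s'$ accepted before $s$ would satisfy $d(y,s')\le2r(y)+2r(s')$. Then $d(s,s')\le2r(s)+2r(s')$, a contradiction. So the facility opened for $s$ costs at most $2\sum_{y\in B(s,r(s))}r(y)$, and the whole solution costs at most $2R_g+6R_g$. □

## 2 The Algorithm: Certified FL

**Theorem 2** *Let $\beta\ge1$, $q\ge1$ and $\lambda=\min\{\Delta^{1/\binom q2},n^{1/q}\}$, where the first term is omitted if $q=1$. With probability at least $1-1/n$, the $2q$ pass algorithm* **Certified FL** *returns a solution of cost $O(\beta)\mathrm{OPT}$ and uses $\tilde O(\beta\lambda\kappa_\beta)$ words.*

We may assume $q\le\lceil\log_2n\rceil$, since at that value $\lambda\le2$. Put $c=100$ and $L=C_0\log_2(2n\Delta)$ for a large constant $C_0$. "With high probability" means with failure probability at most $(2n\Delta)^{-10}$.

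Let $T=\{1,2,4,\ldots,z_{\max}\}$, where $z_{\max}$ is the least power of two that is at least $n\Delta$. For a *price* $z\in T$, let $U(z)$ be the optimum when every facility cost is replaced by $z$. The function $U$ is nondecreasing, $U(1)=n$, and $z\le U(z)\le z+n\Delta$.

The algorithm uses two subroutines, which we describe in Section 2.1.

**Lemma 3** **Curve** *makes two passes and uses $\tilde O(1)$ words. With high probability it returns numbers $V(z)$ such that $U(z)/c\le V(z)\le U(z)$ for all $z\in T$.*

**Lemma 4** **Probe**$(z)$ *makes two passes. It maintains a sample $S$, using $O(L)$ words per sample point, and returns a solution $F$ and a number $E$. With high probability:*

(a) *the sample never has more than $2\beta L^2U(z)/z$ points;*

(b) *$\mathrm{service}(X,S)\le8U(z)$ and $\mathrm{cost}(F)\le49\,\mathrm{OPT}+13\,\mathrm{service}(X,S)$;*

(c) *$\mathrm{OPT}\le E\le c\,(\mathrm{OPT}+z/\beta)$.*

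*If $z=1$, then in addition $S=X$ and $E\le c\,\mathrm{OPT}$.*

> Algorithm **Certified FL**
>
> Initialize $k_1\leftarrow1$. For $i=1,\ldots,q$, do:
>
> 1. Set $s_i\leftarrow16c^2\lambda k_i$.
> 2. In two passes, run **Probe**$(z)$ for all $z\in T$ in parallel, with fresh randomness. Abandon a probe as soon as its sample exceeds $2\beta L^2s_i$ points. If $i=1$, run **Curve** in the same two passes.
> 3. Let $z_i$ be the least price whose probe was not abandoned, and let $F_i,E_i$ be its output.
> 4. Set $k_{i+1}\leftarrow\max\big\{k_i,\ \max_{z\in T}(V(z)-\beta E_i)/z\big\}$.
>
> Output the $F_i$ for which $z_i$ is smallest.

For the analysis, imagine that abandoned probes also run to completion. With probability at least $1-1/n$, the conclusions of Lemmas 3 and 4 hold for every call, and we assume this from now on. Every price with $U(z)\le s_iz$ then survives round $i$. In particular $z_{\max}$ survives, so Step 3 is well defined.

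We first bound the memory and then the cost.

**Lemma 5** *$k_i\le\kappa_\beta$ for every $i$.*

PROOF: Charging the price $z$ for each facility of a smallest $\beta$-approximate solution gives
$$V(z)\le U(z)\le z\kappa_\beta+\beta\,\mathrm{OPT}\le z\kappa_\beta+\beta E_i.$$
So Step 4 never produces a value above $\kappa_\beta$. □

Call round $i$ *good* if $z_i=1$ or $U(z_i)\le4c^2\beta\,\mathrm{OPT}$.

**Lemma 6** *Some round is good.*

PROOF: Suppose not, and write $U_i=U(z_i)$. The probe at price $z_i/2$ was abandoned, so $U_i\ge U(z_i/2)>s_iz_i/2$. That is,

$$z_i<\frac{U_i}{8c^2\lambda k_i}.\tag{1}$$

By Lemma 4(c), and because no round is good, we have for all $i,j\le q$

$$\beta E_i\le c\beta\,\mathrm{OPT}+cz_i\le\frac{U_j}{4c}+cz_i.\tag{2}$$

We first show that the budget grows. Taking $j=i$ in (2) and using (1) gives $\beta E_i\le U_i/(2c)$. The choice $z=z_i$ in Step 4 now gives
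$$k_{i+1}\ge\frac{U_i}{2cz_i}\ge\lambda k_i.$$
Hence $k_i\ge\lambda^{i-1}$.

Next we show that $U_i$ falls by a factor of $\lambda k_i$. For $i<q$, the choice $z=z_{i+1}$ in Step 4, together with (1) for round $i+1$, gives
$$\beta E_i\ge\frac{U_{i+1}}c-k_{i+1}z_{i+1}\ge\frac{U_{i+1}}{2c}.$$
Comparing this with (2) for $j=i+1$, we obtain

$$U_{i+1}\le4c^2z_i<\frac{U_i}{2\lambda k_i}\le\frac{U_i}{2\lambda^i}.\tag{3}$$

Finally, $U_1\le z_1+n\Delta<U_1/2+n\Delta$, so $U_1<2n\Delta$. If $q\ge2$ and $\lambda=\Delta^{1/\binom q2}$, then (3) yields $U_q<n=U(1)$, which is impossible. If $\lambda=n^{1/q}$, then $s_q\ge\lambda^q=U(1)$, so $z_q=1$ and round $q$ is good. □

PROOF OF THEOREM 2: The memory bound follows from Step 2 and Lemma 5. Since $U$ is nondecreasing, Lemma 6 shows that the round with the smallest price is good. Lemma 4 and the inequality $z\le U(z)$ show that its sample $S$ and output $F,E$ satisfy

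$$\mathrm{service}(X,S)=O(\beta)\mathrm{OPT},\qquad \mathrm{cost}(F)=O(\beta)\mathrm{OPT},\qquad \mathrm{OPT}\le E=O(\mathrm{OPT}).\tag{4}$$
□

### 2.1 Sampling by radius in one pass

Write $r_z$ and $R_z$ for the radii and their sum when all costs equal $z\in T$. These radii lie in $T$. Let the stream be $x_1,\ldots,x_n$. For $i\le\tau$, define the *forward radius*

$$\rho_\tau(x_i)=\min\{t\in T:\ t\,|B(x_i,t)\cap\{x_i,\ldots,x_\tau\}|\ge z\}.$$

It is at least $r_z(x_i)$ and is nonincreasing in $\tau$. It can be maintained with $|T|$ counters from the moment $x_i$ arrives.

> Algorithm **Sample**$(z,\gamma)$
>
> When $x$ arrives, draw $\theta_x$ uniformly from $[0,1]$. Keep $x$ for as long as $\theta_x\le\gamma\rho_\tau(x)$, where $\tau$ is the current time.

The final sample $S$ contains each $x$ independently with probability $p_x=\min\{1,\gamma\rho_n(x)\}\ge\min\{1,\gamma r_z(x)\}$. The value $p_x$ is known for $x\in S$.

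In a second pass we record the size and the cheapest point of $B(s,t)$ for every $s\in S$ and $t\in T$. Balls of radius below 1 are singletons, and balls of radius at least $\Delta$ equal $X$. So these records determine $r_z$ and $r_f$ on $S$, and they suffice to run **Greedy**$(S)$.

We use the following consequence of Bernstein's inequality.

(∗) Let $Y$ be a sum of independent nonnegative random variables, and let $H\ge\mathbb EY$. If each variable is constant or bounded by $8H/L$, then $|Y-\mathbb EY|\le H/2$ except with probability $2e^{-L/80}$.

**Lemma 7** *If $\gamma U(z)\ge1$, then except with probability $2ne^{-L/80}$ the sample never exceeds $2\gamma LU(z)$ points.*

PROOF: By (∗) and a union bound over $\tau$, it suffices to show $\sum_{i\le\tau}\rho_\tau(x_i)\le LU(z)$. Fix an optimum solution at price $z$. It has at most $U(z)/z$ centers.

Points with $\rho_\tau=1$ contribute at most $n\le U(z)$. Every other point has $\rho_\tau=2t$ for some $t\in T$. Those at distance more than $t/2$ from their center contribute at most $4U(z)$ in total.

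Group the remaining points by center and by $t$. The members of a group are within $t$ of its earliest member, whose forward radius exceeds $t$. So the group has fewer than $z/t$ members and contributes less than $2z$. The total is at most $(5+2|T|)U(z)\le LU(z)$. □

PROOF OF LEMMA 3: For each $z\in T$ and each $\gamma\in\{1,\frac12,\ldots,\frac1{2z_{\max}}\}$, **Curve** runs **Sample**$(z,\gamma)$ and abandons it if it exceeds $4L^2$ points. For each $z$ it takes the largest surviving rate, computes $Y=\sum_{x\in S}r_z(x)/p_x$, and returns $V(z)=Y/6$.

Let $\gamma^*$ be the least listed rate that is at least $\min\{1,L/U(z)\}$. Then $1\le\gamma^*U(z)\le2L$, so this rate survives by Lemma 7.

Consider any listed $\gamma\ge\gamma^*$, run to completion. If $\gamma=1$ then $Y=R_z$. Otherwise the nonconstant terms of $Y$ are at most $1/\gamma\le U(z)/L\le8R_z/L$. By (∗), all these runs give $Y\in[R_z/2,\,3R_z/2]$. By Lemma 1(c), this interval lies in $[U(z)/16,\,6U(z)]$. □

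PROOF OF LEMMA 4: **Probe**$(z)$ runs **Sample**$(z,\gamma)$ with $\gamma=\beta L/z$. It returns $F=$ **Greedy**$(S)$ for the true costs $f$. It computes $Y=\sum_{x\in S}r_f(x)/p_x$ and returns $E=16Y+8z/\beta$. The exception is $z=1$, where $S=X$ and it returns $E=8R_f\in[\mathrm{OPT},32\,\mathrm{OPT}]$.

Part (a) is Lemma 7.

For (b), call $x$ *minimal* if no point of $B(x,r_z(x))$ has a smaller value of $r_z$. This ball has at least $z/r_z(x)$ points, so for minimal $x$ it misses $S$ with probability at most $e^{-\gamma z}\le e^{-L}$. Assume that no such ball misses $S$.

Then $d(x,S)\le2r_z(x)$ for every $x$, by induction on $r_z(x)$: a nonminimal $x$ is within $r_z(x)$ of a point with at most half its radius. Thus $\mathrm{service}(X,S)\le2R_z\le8U(z)$. If $s$ is the sample point nearest to $x$, Lemma 1 gives
$$d(x,F)\le d(x,s)+6r_f(s)\le13\,d(x,s)+12\,r_f(x).$$
Summing, and using $R_f\le4\,\mathrm{OPT}$ and $f(F)\le\mathrm{OPT}$, proves (b).

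For (c) we compare the two kinds of radius.

**Claim:** $r_f(x)\le4(1+R_f/z)\,r_z(x)$.

PROOF OF CLAIM: We may assume $r_f(x)>4r_z(x)$. By Lemma 1(a), every point $y$ of $B(x,r_z(x))$ then has $r_f(y)\ge r_f(x)/4$. There are at least $z/r_z(x)$ such points, so $R_f\ge z\,r_f(x)/(4r_z(x))$. □

Put $H=R_f+z/\beta$. By the claim, each nonconstant term of $Y$ is at most $4(z+R_f)/(\beta L)\le4H/L$. So (∗) gives $|Y-R_f|\le H/2$, and hence
$$\mathrm{OPT}\le8R_f\le E\le24R_f+16z/\beta\le c\,(\mathrm{OPT}+z/\beta).$$
□

## 3 Opening at most $\kappa_\beta$ facilities

**Theorem 8** *With the same number of passes, and the same asymptotic ratio and memory, the algorithm of Theorem 2 can be made to return at most $\kappa_\beta$ facilities.*

PROOF: In the second pass of each probe, also compute $\sigma=\mathrm{service}(X,S)$ and the number $w_s$ of points whose nearest sample point is $s$, breaking ties consistently. Take the probe whose solution $F$ is output, and put $W(G)=\sum_{s\in S}w_s\,d(s,G)$. The triangle inequality gives $|W(G)-\mathrm{service}(X,G)|\le\sigma$ for every $G$. By (4), the computable number $M=2(\beta E+\sigma)+W(F)$ is $O(\beta)\mathrm{OPT}$.

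Single swap local search [2] is a polynomial time 6-approximation for metric $k$-median with weighted clients and prescribed candidate centers, and it needs only linear space. For $k=1,2,\ldots$, use it to minimize $W$ over $k$-subsets of $F$. Return the first result $G_k$ with $W(G_k)\le6M$. Its cost is at most $f(F)+6M+\sigma=O(\beta)\mathrm{OPT}$.

It remains to bound $k$. Let $F^*$ be a $\beta$-approximate solution of size $\kappa_\beta$, and move each of its points to the nearest point of $F$. The resulting set $G$ has $d(s,G)\le2d(s,F^*)+d(s,F)$ for all $s$. So $W(G)\le M$, and the search stops at some $k\le|G|\le\kappa_\beta$. □

## 4 Lower bounds on the overhead

Throughout this section, $\alpha\ge1$, $0<\epsilon\le1$ and $\beta\ge1+\epsilon$.

**Theorem 9** *Let $q\ge1$ and $h=8(q+1)/\epsilon$. Let $m\ge2$ be an integer with*
$$\alpha h^2m^{2q}\le n\qquad\text{and}\qquad2\alpha h^{q+1}m^{\binom q2}\le\Delta.$$
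*Any randomized algorithm with ratio $\alpha$ and at most $2q+1$ passes has overhead $\lambda\ge m/(10^6(q+1)^3)$.*

For $q\ge2$ we may take
$$m=\Big\lfloor h^{-3}\min\big\{(\Delta/2\alpha)^{1/\binom q2},\ (n/\alpha)^{1/(2q)}\big\}\Big\rfloor,$$
and for $q=1$ and $\Delta\ge2\alpha h^2$ we may take $m=\lfloor\sqrt{n/\alpha}/h\rfloor$. This gives item 3 of Section 1.1.1. If these values are below 2, that item is trivial.

We need a distributional form of the lopsided disjointness bound [16], which we prove in Section 4.1. Under the distribution $\mu_k$, Bob holds a uniform $u\in[m]^k$. Alice holds $a\in\{0,1\}^{k\times m}$, where $a_{i,u_i}=1$ for all $i$ and the other entries are independent fair bits. Let $I\in[k]$ be independent and uniform, and let $a'$ be $a$ with entry $(I,u_I)$ changed to 0.

**Lemma 10** *Let $\Pi$ be the transcript of a deterministic protocol with messages of fixed lengths, in which Alice sends $b_A$ bits and Bob sends $b_B$ bits. The total variation distance between $(I,u,\Pi(a,u))$ and $(I,u,\Pi(a',u))$ is at most*
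$$4\sqrt{\frac{b_A}{km}}+8\sqrt{\frac{b_B}{k}}+\frac2{\sqrt m}.$$

**The instances.** Points are placed at *sites*. There is a hub site of height 0. For each level $j=0,\ldots,q$ there are sites $(j,i,v)$, with $i\in[m^j]$ and $v\in[m]$, of height $D_j$, where
$$D_q=\alpha h,\qquad D_j=h\,m^jD_{j+1}.$$
Distinct points at one site are at distance 1. The distance between points at different sites is the sum of the two heights. This is a metric, and its distances are at most $2D_0\le\Delta$. A *supplier* is a point of cost 1. All other points are *expensive* and cost $2\alpha n\Delta$.

Let $N$ be the largest multiple of $m^q$ that is at most $n/(2q+2)$. Then $N\ge n/(4q+4)$, that is,

$$n\le\epsilon hN/2.\tag{5}$$

Level $j$ is built from a pair $(a,u)$ with $m^j$ rows, and consists of two segments of the stream.

- Segment $\mathcal A_j$ has one slot for each $(i,v)$. The slot holds a supplier at site $(j,i,v)$ if $a_{iv}=1$, and an expensive point at the hub otherwise.
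- Segment $\mathcal B_j$ holds, for each $i$, a group of $N/m^j$ expensive points at site $(j,i,u_i)$. We call these sites *occupied*.

The segments contain at most $2m^{q+1}+n/2<n$ points. The stream begins with enough suppliers at the hub to bring its length to $n$. It continues with
$$\mathcal A_q\mathcal B_q\ \mathcal A_{q-1}\mathcal B_{q-1}\cdots\mathcal A_0\mathcal B_0.$$
The algorithm sees each point's position, site and cost, and it need only name its facilities by position. Since $\mathrm{OPT}\le n\Delta$, no $\alpha$-approximate solution contains an expensive point.

An instance is *intact* if every occupied site has a supplier. It is *broken at level $j$* if exactly one occupied site has none, and that site is at level $j$.

**Lemma 11** *An instance broken at level $j<q$ has $\kappa_\beta\le3m^j$. An intact instance has $\kappa_\beta\le3m^q$, and each of its $\alpha$-approximate solutions opens the suppliers of at least half of the occupied sites of level $q$.*

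PROOF: Let $G_j$ consist of one hub supplier, all suppliers at levels below $j$, and the suppliers at occupied sites of level $j$. Then $|G_j|\le\sum_{i=0}^jm^i+m^j\le3m^j$.

Suppose the instance is broken at level $j<q$. The group with no supplier forces $\mathrm{OPT}\ge Z$, where $Z=ND_j/m^j=hND_{j+1}$. Under $G_j$ the costs are as follows.

- That group pays $Z$.
- The unopened suppliers of level $j$ pay at most $m^{j+1}D_j$. This is at most $\epsilon Z/2$, because $m^{2j+1}\le n/h\le\epsilon N/2$.
- Every other point pays at most $D_{j+1}$, for opening or for service. By (5) these payments total at most $\epsilon Z/2$.

So $G_j$ is $(1+\epsilon)$-approximate.

In an intact instance every point pays at least 1, and opening all suppliers costs $n$. Hence $\mathrm{OPT}=n$. The set $G_q$ costs at most $n+m^{q+1}D_q\le(1+\epsilon)n$. A solution with no expensive point that misses more than half of the occupied sites of level $q$ costs more than $ND_q/2\ge\alpha n$. □

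PROOF OF THEOREM 9: Suppose $\lambda<m/(10^6(q+1)^3)$. We may assume that the algorithm makes exactly $2q+1$ passes. Draw the levels independently, level $j$ from $\mu_{m^j}$. The resulting instance is intact.

For $j<q$, let $\tau_j$ be the moment in pass $2j+2$ at which $\mathcal A_j$ is about to begin. Let $\tau_q$ be the end of the last pass. *Epoch $j$* is the interval $(\tau_{j-1},\tau_j]$, with epoch 0 starting at the beginning. We *halt* the run the first time that its state between two stream elements exceeds $3\lambda m^j$ bits, where $j$ is the current epoch. Put $\eta=1/(20(q+1))$, and note that $1/n\le\eta$.

**Claim:** Breaking level $j$, by replacing its $a$ with $a'$, changes the probability of halting in epoch $j$ by at most $\eta$. For $j=q$, the same holds for the event $\mathcal E$ that the run is never halted and the output names slot $(I,u_I)$ of $\mathcal A_q$.

PROOF OF CLAIM: Fix the other levels and the algorithm's coins, and give them to both players. Alice knows $\mathcal A_j$ and Bob knows $\mathcal B_j$.

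In each of the first $2j+1$ passes, Alice simulates up to the end of $\mathcal A_j$ and sends the state to Bob, who simulates $\mathcal B_j$. In the first $2j$ passes he then returns the state. In pass $2j+1$ he keeps it and continues to $\tau_j$, which does not require $\mathcal A_j$ again. Once the run is halted, messages say only whether this happened in epoch $j$ or earlier. Both events in the claim are thus functions of $(I,u,\Pi)$.

Alice's messages are sent no later than $\tau_j$, so each can be encoded with a fixed length of at most $6\lambda m^j$ bits. If $j=0$, Bob sends nothing. Otherwise his last message is sent at the end of $\mathcal B_j$ in pass $2j$, which is exactly $\tau_{j-1}$. So each of his messages needs at most $6\lambda m^{j-1}$ bits.

With $k=m^j$, we get $b_A/(km)\le18q\lambda/m$ and $b_B/k\le12q\lambda/m$. Lemma 10 bounds the change by $50\sqrt{q\lambda/m}\le\eta$. Averaging over what was fixed proves the claim. □

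By Lemma 11, an instance broken at level $j<q$ halts in epoch $j$ with probability at most $1/n$. By the claim, our intact instance does so with probability at most $2\eta$. It halts in epoch $q$ with probability at most $1/n$, again by Lemma 11. Its total halting probability is therefore at most $2\eta(q+1)=1/10$.

So with probability at least $4/5$ the run is not halted and returns an $\alpha$-approximate solution. Lemma 11 then gives $\Pr[\mathcal E]\ge2/5$. When level $q$ is broken, slot $(I,u_I)$ holds an expensive point, so $\Pr[\mathcal E]\le1/n$. This contradicts the claim. □

### 4.1 The communication lemma

We combine the Hellinger distance argument of Bar-Yossef *et al* [4] with the conditioning of Barak *et al* [5].

Let $\mathsf h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$. We use these standard facts: $\mathsf h$ is a metric, $\mathsf h^2$ is jointly convex, total variation is at most $\sqrt2\,\mathsf h$, and $\mathsf h^2$ is at most half the relative entropy. Write $\mathcal I$ for mutual information. If $Q_y$ is the law of $\Pi$ given $Y=y$, and $Y'$ is an independent copy of $Y$, then the triangle inequality through the law of $\Pi$ gives

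$$\mathbb E\,\mathsf h^2(Q_Y,Q_{Y'})\le2\,\mathcal I(Y;\Pi).\tag{6}$$

PROOF OF LEMMA 10: Let $a_i$ denote row $i$, and put $C_i=(a_{<i},u_{>i})$. The pairs $(a_i,u_i)$ are independent under $\mu_k$. Hence $\mathcal I(u_i;\Pi\mid a_i,C_i)\le\mathcal I(u_i;\Pi\mid a,u_{>i})$ and $\mathcal I(a_i;\Pi\mid u_i,C_i)\le\mathcal I(a_i;\Pi\mid u,a_{<i})$. By the chain rule,

$$\sum_i\mathcal I(u_i;\Pi\mid a_i,C_i)\le b_B,\qquad\sum_i\mathcal I(a_i;\Pi\mid u_i,C_i)\le b_A.\tag{7}$$

Choose a uniform row $i$, a value of $C_i$ from $\mu_k$, and a uniform pair of distinct columns $v,w$. For $x\in\{0,1\}$ and $y\in\{v,w\}$, let $P_{xy}$ be the law of the transcript when $a_{iv}=x$, $a_{iw}=1$ and $u_i=y$. The rest of row $i$ is uniform, and the other rows are drawn from $\mu_k$ given $C_i$.

The players' remaining inputs are independent. By the rectangle property, $P_{xy}(\pi)$ therefore has the form $\phi_x(\pi)\psi_y(\pi)$. It follows that $\mathsf h(P_{0v},P_{1w})=\mathsf h(P_{0w},P_{1v})$, and two uses of the triangle inequality give

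$$\mathsf h(P_{0v},P_{1v})\le\mathsf h(P_{0w},P_{1w})+2\,\mathsf h(P_{1v},P_{1w}).\tag{8}$$

Consider the first term. Given $u_i=w$ and $C_i$, the other $m-1$ entries of row $i$ are independent fair bits. Their informations with $\Pi$ therefore sum to at most that of the row. By (6) for a fair bit, and by (7),
$$\mathbb E\,\mathsf h^2(P_{0w},P_{1w})\le\frac{4b_A}{k(m-1)}\le\frac{8b_A}{km}.$$

For the second term, draw $(a_i,v)$ as a row of $\mu_k$, and draw $w$ as an independent copy of $v$ given $a_i$. Each triple $(a_i,v,w)$ with $a_{iv}=a_{iw}=1$ then has probability at least $2^{1-m}/m^2$. In our experiment its probability is at most $2^{2-m}/(m(m-1))$, which is at most four times as much. Apply (6) given $(a_i,C_i)$, then convexity and (7). This gives
$$\mathbb E\,\mathsf h^2(P_{1v},P_{1w})\le8b_B/k.$$

By (8), the expected total variation distance between $P_{0v}$ and $P_{1v}$ is at most $4\sqrt{b_A/(km)}+8\sqrt{b_B/k}$. By the rectangle property again, the law of $u$ given the transcript is the same in these two experiments. So appending $u$ does not increase the distance.

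The two experiments are those of the lemma, except that a random one of the other $m-1$ bits of row $i$ has been forced to 1. This multiplies the probability of a string with $s$ ones by $2s/(m-1)$. It therefore moves each experiment by at most $\frac12\mathbb E\big|\frac{2s}{m-1}-1\big|\le1/\sqrt m$ in total variation. □

### 4.2 Deterministic algorithms

A deterministic algorithm with small memory cannot detect even that half of a level is broken. Consecutive heights can then be much closer, and the quadratic gain disappears.

**Theorem 12** *Let $p\ge1$ and $h=8(p+1)/\epsilon$. Let $m\ge2$ be an integer with $\alpha h^2m^{p+1}\le n$, and suppose $\Delta\ge2\alpha h^{p+1}$. Any deterministic $p$ pass algorithm with ratio $\alpha$ has overhead $\lambda\ge m/(16(p+1)^2)$.*

PROOF: Suppose that $\lambda$ is smaller, so that $m>16(p+1)^2$. Use the construction above with $q=p$ and heights $D_j=\alpha h^{p+1-j}$. The segments still fit in $n$ points, and (5) still holds. Build each level from $(a(u),u)$, where $u$ is uniform and $a(u)$ has ones only at the entries $(i,u_i)$.

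This instance is intact. One hub supplier and all suppliers off the hub form an optimum solution, so $\kappa_\beta\le3m^p$. As before, an $\alpha$-approximate solution opens at least half of the suppliers of level $p$.

Now rebuild one level $j<p$ from $(a(u'),u)$, where $u'$ and $u$ differ in at least half of their entries. Call the result *spoiled*. Let $Z\ge ND_j/2$ be the cost of sending the groups with no supplier to the hub, so that $\mathrm{OPT}\ge Z$. One hub supplier and all suppliers at levels $0,\ldots,j$ cost at most $Z+nD_{j+1}\le(1+\epsilon)Z$. Hence a spoiled instance has $\kappa_\beta\le3m^j$.

Define epochs and halting as before, but for $j<p$ place $\tau_j$ just before $\mathcal A_j$ in pass $j+1$. Fix all levels except $j$, and put $k=m^j$. Let the players exchange the state at the ends of $\mathcal A_j$ and $\mathcal B_j$ in the first $j$ passes. All messages are sent by time $\tau_{j-1}$, so the transcript has at most $12j\lambda m^{j-1}\le k$ bits. Level $j$ is not read during epoch $j$. So the transcript determines whether the run halts in that epoch, and for $j=p$ it determines the output of an unhalted run.

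Let $j<p$, and suppose that the intact input $u$ halts in epoch $j$. Any intact input $u'$ with the same transcript differs from $u$ in fewer than $k/2$ entries. Otherwise, by the rectangle property, a spoiled instance would halt in epoch $j$, which the memory guarantee forbids. Each transcript thus accounts for at most $2^km^{k/2}$ halting inputs. The probability of halting in epoch $j$ is at most $(4/\sqrt m)^k\le4/\sqrt m$.

An intact instance never halts in epoch $p$. A correct output determines at least half of the entries of $u$ at level $p$. So, with $k=m^p$, the probability of never halting is at most $2^km^{-k/2}\le4/\sqrt m$. Adding up the cases gives $1\le4(p+1)/\sqrt m<1$, a contradiction. □

## 5 Conclusion

For fixed $\beta>1$, a sufficiently large constant ratio, $q\ge2$ and $\Delta\le n^{(q-1)/4}$, we have shown that the optimal overhead with $2q$ or $2q+1$ passes is $\Delta^{1/\binom q2}$, up to logarithmic factors. An overhead of the form $n^{\Omega(1/p)}$, as in [7], is unavoidable up to factors polynomial in $p$ in two cases: when $\Delta\ge n^{\Omega(p)}$, and for deterministic algorithms in the range of Theorem 12.

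Three questions remain open. For very large $\Delta$, our bounds place the overhead between $n^{1/(2q)}$ and $n^{1/q}$, and we do not know the exact exponent. Our proof of Theorem 9 needs failure probability $O(1/q)$, and a fixed failure probability might change the exponent as $q$ grows. Finally, the constant in our ratio $O(\beta)$ is large, and we do not know how close to $\beta$ it can be brought with the same memory.
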